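# The Dimension-Free Limit of Output-Based Certification for Smoothed Weighted Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed weighted ensembling (SWEEN) averages Gaussian-smoothed classifiers and certifies the average as one model. We determine how far its worst-case $\ell_2$ guarantee can be improved by using arbitrary candidates and any certificate computed from their outputs under noise. Consider finite two-class datasets in a ball of radius $R$, with the classes at least $s$ apart, where $s\le R$. With exact probabilities, at every noise level $\sigma$, the supremum of the radii that can be guaranteed at all data points and in all dimensions $d$ is exactly $s^2/(4R)$. Two equally weighted candidates, bounded separately, certify every smaller radius. Conversely, once $\sigma\sqrt d/s$ and $d/\log(2R/s)$ are large, there is a dataset on which no ensemble with an output-based certificate exceeds this value by more than a factor $1+\varepsilon$. On the same dataset, the original SWEEN certificate guarantees at most $\sigma e^{-\Omega(d)}$. The proof uses two-sided bounds in terms of a Gaussian-smoothed $\infty$-Wasserstein distance. The improvement has a price: on $2n$ orthogonal points with $\sigma$ and $R$ fixed, any fixed positive radius below $s^2/(4R)$ costs $\exp(\Theta(\log^2 n))$ sampled outputs.

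## 1 Introduction

Randomized smoothing proves that a prediction is stable under small perturbations without inspecting the network that made it (Lecuyer et al., 2019; Cohen et al., 2019). The guarantee depends on the base classifier, so much work has gone into choosing that classifier well. Liu et al. (2020) proposed SWEEN, which uses a weighted average of candidates. They proved that sufficiently many random candidates approach the best infinite mixture, as measured by the mean of any Lipschitz function of the certified radius.

Their analysis uses the fact that an average of smoothed models is itself a smoothed model. This fact also restricts the result. Once the scores have been averaged, the certificate can do no better than it does for the best single base classifier, and the other information in the candidates' outputs is lost.

In this paper, we ask what an ensemble can certify when all of that information is kept. We allow any number of measurable candidates, any weights, and any certificate determined by the joint law of their outputs under noise. We call such certificates *output-based*. The task is to certify every point of a finite dataset that lies in a ball of radius $R$ and has class separation $s$.

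We prove the following results. The first three assume exact probabilities.

1. For $M$ classes, $M$ explicit candidates with equal weights certify every radius below $s^2/(4R)$, at every noise level and in every dimension (Theorem 2).

2. This radius is optimal, including its constant. For two classes, $s\le R$ and $d\ge C_\varepsilon\log(2R/s)$, a single dataset rules out output-based radii above $(1+\varepsilon)s^2/(4R)$ for all $\sigma\ge C_\varepsilon s/\sqrt d$ (Theorem 3). The order of this noise threshold cannot be lowered.

3. For every two-class dataset, the optimal radius is bounded above and below by Gaussian-smoothed $\infty$-Wasserstein distances between the classes, at comparable noise levels (Theorem 4).

4. On $2n$ orthogonal points, with $\sigma$, $R$ and a radius in $(0,s^2/(4R))$ fixed, the best ensemble and output-based sampling procedure need $\exp(\Theta(\log^2n))$ noise samples (Theorem 5).

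## 2 Related Work

**Randomized smoothing.** The certificate of Cohen et al. (2019), extended to soft classifiers by Salman et al. (2019), uses mean scores. The work closest to ours is Kumar et al. (2020). They use the whole distribution of a score and show that their bound is tight for a given distribution. Our Lemma 1 is their result in ensemble form. We study the further question of what this certificate achieves when one classifier must serve a whole dataset and is chosen optimally.

Blum et al. (2020) and G. Yang et al. (2020) prove dimension barriers for $\ell_p$ radii with $p>2$. Mohapatra et al. (2021) show that smoothing shrinks decision regions, and Ettedgui et al. (2022) study how much certificates underestimate the robustness of a given classifier. Certificates that use several noise distributions, as in the latter paper, or gradients (Mohapatra et al., 2020) are not output-based. Our impossibility results do not cover them.

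**Model ensembling.** Horváth et al. (2022) and Z. Yang et al. (2022) explain ensemble gains through variance reduction and gradient diversity. Petrov et al. (2023) compare the certificate of an ensemble with those of its members. Our two-class construction behaves like a classifier that usually abstains. For certificates with abstention, see Däubener et al. (2024) and Khilji et al. (2026). To our knowledge, the worst-case optimal radius determined here was not previously known.

**Optimal transport.** Bhagoji et al. (2019) and Pydi and Jog (2020) express optimal adversarial risk through transport between the classes. We borrow this duality viewpoint. Gaussian-smoothed transport distances were studied by Goldfeld and Greenewald (2020).

## 3 Preliminaries

**Notation.** Throughout, $d\ge2$, the norm $|\cdot|$ is Euclidean, $Z\sim\mathcal N(0,I_d)$, and $\Phi$ is the standard normal distribution function. All functions are Borel measurable. Put
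$$P_\sigma f(x)=\mathbb E f(x+\sigma Z),\qquad \mu^\sigma=\mu*\mathcal N(0,\sigma^2I),\qquad T_u(q)=\Phi(\Phi^{-1}(q)+u),$$
with $T_u(0)=0$ and $T_u(1)=1$. Then $T_u\circ T_v=T_{u+v}$ and $T_u(1-q)=1-T_{-u}(q)$. Since $T_u'(\Phi(a))=e^{-ua-u^2/2}$, the map $T_u$ is concave for $u\ge0$ and convex for $u\le0$.

The distance $W_\infty(\mu,\mu')$ is the infimum of those $\omega$ for which some coupling satisfies $|X-X'|\le\omega$ almost surely.

**Datasets.** An *$(s,R)$-dataset* is a finite set $S$ of labelled points, with at least two labels present, such that every input has norm at most $R$ and differently labelled inputs are at least $s>0$ apart. For two classes, the labels are $\pm$ and the corresponding sets of inputs are $S_\pm$.

**Ensembles.** A candidate is a map $f_k$ from $\mathbb R^d$ to the probability simplex on $M$ classes. Its smoothing is $g_k=P_\sigma f_k$. For a probability vector $w$, the SWEEN model is
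$$g_{ens}=\sum_{k=1}^Kw_kg_k=P_\sigma f_{ens},\qquad f_{ens}=\sum_{k=1}^K w_kf_k.$$
It *predicts* $y$ where $y$ is its unique largest coordinate. For two classes, we identify each of these functions with its $+$ coordinate unless a class index is shown.

**Randomized smoothing.** The certificates below rest on the following result.

**Theorem 1** (Cohen et al., 2019; Salman et al., 2019). *If $f:\mathbb R^d\to[0,1]$ and $|x-x'|\le r$, then*
$$T_{-r/\sigma}(P_\sigma f(x))\le P_\sigma f(x')\le T_{r/\sigma}(P_\sigma f(x)).$$

## 4 The optimal certified radius

This section states the results for exact probabilities. All proofs are in Appendix A.

### 4.1 Certificates: Overview

**Definition 1.** Fix an ensemble, a labelled point $(x,y)$ and a radius $r$. Let $\rho=r/\sigma$.

- The *pooled* certificate holds if $T_{-\rho}(g_{ens,y}(x))>T_\rho(g_{ens,c}(x))$ for all $c\ne y$.
- The *candidate-wise* certificate holds if $\sum_kw_kT_{-\rho}(g_{k,y}(x))>\sum_kw_kT_\rho(g_{k,c}(x))$ for all $c\ne y$.
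- The *optimal output-based* certificate holds if every ensemble with the same weights, and the same law of $(f_1,\dots,f_K)(x+\sigma Z)$, predicts $y$ on the closed ball of radius $r$ around $x$.

The pooled certificate is the one analyzed by Liu et al. (2020). It implies the candidate-wise certificate by Jensen's inequality, and that implies the third by Theorem 1. By definition, no valid certificate determined by the weights and the output law is stronger than the third.

**Definition 2.** Let $r_K(S,\sigma)$ be the supremum of the radii that some ensemble of at most $K$ candidates certifies candidate-wise at every point of $S$. Define $r_{out}(S,\sigma)$ in the same way, with any number of candidates and the optimal output-based certificate.

Thus $r_1\le r_2\le\dots\le r_{out}$. Any mixture can be regarded as one candidate. Hence $r_1$ is also the best pooled radius over all ensembles, including the infinite mixtures that serve as the benchmark of Liu et al.

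For two classes, the optimal certificate has a closed form. Let $V=(f_1,\dots,f_K)(x+\sigma Z)$, and set
$$\underline g_r(x)=\int_0^1T_{-r/\sigma}\big(\mathbb P(w\cdot V>t)\big)\,dt,\qquad \overline g_r(x)=\int_0^1T_{r/\sigma}\big(\mathbb P(w\cdot V>t)\big)\,dt.$$

**Lemma 1** (after Kumar et al., 2020). *Let $M=2$. Every law on $[0,1]^K$ is the law of $V$ for some candidates. Over all candidates with a given law and all $|x'-x|\le r$, the minimum and maximum of $g_{ens}(x')$ are $\underline g_r(x)$ and $\overline g_r(x)$.*

The optimal certificate therefore holds at $(x,+)$ exactly when $\underline g_r(x)>1/2$, and at $(x,-)$ exactly when $\overline g_r(x)<1/2$.

### 4.2 Worst-case certified robustness of SWEEN models

We begin with a guarantee that does not deteriorate with the noise level, the dimension or the size of the dataset.

**Theorem 2.** *For every $(s,R)$-dataset $S$ with $M$ classes and every $\sigma>0$,*
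$$r_M(S,\sigma)\ge\frac{s^2}{4R}.$$
*Every smaller radius is certified by $M$ explicit candidates with equal weights.*

In the construction, candidate $k$ puts almost all of its mass on class $k$. These default votes cancel in the average, and the prediction is decided by the small departures from them. The candidate-wise certificate measures those departures on the scale of $\Phi^{-1}$ in the tails, where they remain well separated. Pooling moves them next to $1/M$, where they are negligible.

Our main result shows that, at large noise, neither more candidates nor a stronger output-based certificate improves this guarantee.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. If $0<s\le R$ and $d\ge C\log(2R/s)$, then there is a two-class $(s,R)$-dataset $S$ in $\mathbb R^d$ such that, for all $\sigma\ge Cs/\sqrt d$,*
$$r_{out}(S,\sigma)\le(1+\varepsilon)\frac{s^2}{4R}\qquad\text{and}\qquad r_1(S,\sigma)\le\sigma e^{-d/C}.$$

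Letting $d\to\infty$ and then $\varepsilon\to0$ gives the exact dimension-free values.

**Corollary 1.** *Fix $\sigma>0$ and $0<s\le R$. With infima over all dimensions and all two-class $(s,R)$-datasets,*
$$\inf_Sr_1(S,\sigma)=0,\qquad \inf_Sr_K(S,\sigma)=\inf_Sr_{out}(S,\sigma)=\frac{s^2}{4R}\quad\text{for every }K\ge2.$$

The noise threshold in Theorem 3 has the right order, by an elementary observation.

**Proposition 1.** *Every $(s,R)$-dataset satisfies $r_1(S,\sigma)\ge s/2-\sigma\sqrt{2d}$.*

Two differently labelled points at distance $s$ cannot both be certified at radius $s/2$. We obtain Table 1.

**Table 1.** Worst-case radius for two classes, when $s\le R$ and $d/\log(2R/s)\to\infty$.

| Noise level | Pooled, any $K$ | Candidate-wise, any $K\ge2$ | Optimal output-based |
|---|---|---|---|
| $\sigma\sqrt d/s\to0$ | $(1-o(1))\,s/2$ | $(1-o(1))\,s/2$ | $(1-o(1))\,s/2$ |
| $\sigma\sqrt d/s\to\infty$ | at most $\sigma e^{-\Omega(d)}$ | $(1+o(1))\,s^2/(4R)$ | $(1+o(1))\,s^2/(4R)$ |

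### 4.3 Transport bounds for individual datasets

Let $\mu_\pm$ be probability measures on $S_\pm$. If the pooled certificate holds on $S$ at radius $r$, then $g_{ens}>\Phi(r/\sigma)$ on $S_+$ and $g_{ens}<\Phi(-r/\sigma)$ on $S_-$. Consequently,
$$2\Phi(r_1/\sigma)-1\le \mathrm{TV}(\mu_+^\sigma,\mu_-^\sigma).\tag{1}$$
The stronger certificates are governed by a different distance,
$$W(\sigma)=\inf_{\mu_+,\mu_-}W_\infty(\mu_+^\sigma,\mu_-^\sigma).$$

**Theorem 4.** *For every two-class dataset with $n$ points and all $0<\sigma_1<\sigma$,*
$$\frac{W(\sigma)}2\le r_{n+1}(S,\sigma)\le r_{out}(S,\sigma)\le\frac{W(\sigma_1)}{2\sqrt{1-\sigma_1^2/\sigma^2}}.$$

In particular, $r_{out}$ lies between $W(\sigma)/2$ and $W(\sigma/\sqrt2)/\sqrt2$. Adding the same noise to both sides of a coupling shows that $W$ is nonincreasing. Taking $\sigma_1\to\infty$ with $\sigma_1/\sigma\to0$ therefore gives $\lim_{\sigma\to\infty}r_{out}(S,\sigma)=\frac12\lim_{\sigma\to\infty}W(\sigma)$.

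To prove Theorem 3, we construct classes at distance $s$ whose noisy versions can be coupled to within about $s^2/(2R)$. The coupling must succeed with probability one, because an ensemble can exploit events of arbitrarily small probability.

## 5 The Monte Carlo cost

The construction in Theorem 2 uses small probabilities, which are expensive to estimate. We show on one family of datasets that this expense is unavoidable.

### 5.1 Setup

Let $S^{(n)}$ consist of $Re_1,\dots,Re_{2n}\in\mathbb R^{2n}$, with the first $n$ points labelled $+$ and the others labelled $-$. Here $s=\sqrt2R$, so Theorem 2 certifies every radius below $R/2$. Fix $\sigma$, $R$ and $r\in(0,R/2)$.

A *sampling certifier* receives the weights, a labelled point $(x,y)$, and the outputs of all candidates at $N$ independent noisy copies of $x$. It does not see the noise vectors. It is *sound* if it accepts with probability at most $1/3$ whenever the SWEEN model fails to predict $y$ somewhere within distance $r$ of $x$. Let $N(n)$ be the least $N$ for which some ensemble and some sound certifier accept each point of $S^{(n)}$ with probability at least $2/3$.

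### 5.2 Results

**Theorem 5.** *With constants depending only on $\sigma$, $R$ and $r$,*
$$N(n)=\exp\big(\Theta(\log^2n)\big)\qquad(n\to\infty),$$
*and two candidates attain the upper bound. With the pooled certificate, even with exact probabilities, every ensemble has certified accuracy at most $1/2+O(1/n)$ on $S^{(n)}$ at radius $r$.*

## 6 Conclusions

For two classes with separation $s\le R$, the dimension-free limit of output-based certification is $s^2/(4R)$ at every noise level. Two separately bounded candidates approach it, whereas pooling has dimension-free limit zero. These statements concern a given finite dataset and exact probabilities. They make no claim about generalization, and the impossibility results bound certified radii rather than true robust radii. Theorem 5 shows that polynomially many samples cannot always realize the improvement. To exceed the limit at large noise, a certifier needs information beyond the law of the candidates' outputs.

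## References

- A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR, 2020.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 1975.
- J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- S. Däubener, K. Maag, D. Krueger, A. Fischer. Integrating uncertainty quantification into randomized smoothing based robustness guarantees. arXiv:2410.20432, 2024.
- R. Ettedgui et al. Towards evading the limits of randomized smoothing: A theoretical analysis. arXiv:2206.01715, 2022.
- Z. Goldfeld, K. Greenewald. Gaussian-smoothed optimal transport: Metric structure and statistical efficiency. AISTATS, 2020.
- S. Har-Peled, M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. Discrete Comput. Geom., 2011.
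- M. Z. Horváth, M. N. Müller, M. Fischer, M. Vechev. Boosting randomized smoothing with variance reduced classifiers. ICLR, 2022.
- S. I. Khilji, A. Furutanpey, S. Dustdar. The geometry of randomized smoothing on feasible sets. arXiv:2609.39497, 2026.
- A. Kumar, A. Levine, S. Feizi, T. Goldstein. Certifying confidence via randomized smoothing. NeurIPS, 2020.
- M. Lecuyer et al. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.
- Y. Li, P. M. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. J. Comput. Syst. Sci., 2001.
- C. Liu, Y. Feng, R. Wang, B. Dong. Enhancing certified robustness via smoothed weighted ensembling. arXiv:2005.09363, 2020.
- J. Mohapatra et al. Higher-order certification for randomized smoothing. NeurIPS, 2020.
- J. Mohapatra et al. Hidden cost of randomized smoothing. AISTATS, 2021.
- A. Petrov et al. Certifying ensembles: A general certification theory with $\mathcal S$-Lipschitzness. ICML, 2023.
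- M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.
- H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. NeurIPS, 2019.
- V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.
- G. Yang et al. Randomized smoothing of all shapes and sizes. ICML, 2020.
- Z. Yang et al. On the certified robustness for ensemble models and beyond. ICLR, 2022.

## A Proofs

For a closed set $A$, write $A^u=\{z:\operatorname{dist}(z,A)\le u\}$. We use three published results.

- **Gaussian isoperimetry** (Borell, 1975). For $u\ge0$, we have $P_\sigma\mathbf 1_{A^u}\ge T_{u/\sigma}(P_\sigma\mathbf 1_A)$.
- **Strassen's theorem** (Strassen, 1965). Probability measures $\mu,\mu'$ on $\mathbb R^d$ have a coupling with $|X-X'|\le\omega$ almost surely if and only if $\mu(A)\le\mu'(A^\omega)$ for every closed $A$.
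- **Relative approximation** (Li et al., 2001; see also Har-Peled and Sharir, 2011). Let $\nu$ be a probability measure on $\mathbb R^d$ and $\eta,p\in(0,1/2]$. With positive probability, the empirical measure $\mu$ of $O(d\log(1/p)/(\eta^2p))$ independent samples satisfies $|\mu(Q)-\nu(Q)|\le\eta\max\{\nu(Q),p\}$ for all halfspaces $Q$. The implied constant is absolute.

We also need three elementary inequalities. For $a\in\mathbb R$, $u\ge0$ and $q\in[0,1]$,
$$\Phi(-a-u)\le e^{-au-u^2/2}\,\Phi(-a),\tag{2}$$
$$T_u(q)-q\ge(2\Phi(u)-1)\,q(1-q),\qquad 2\Phi(u)-1\ge\tfrac12\min\{u,1\},\tag{3}$$
$$\mathbb P\big(|Z|>\sqrt{2d}+u\big)\le\Phi(-u).\tag{4}$$
For (2), shift the variable in the Gaussian integral. For (3), the concave function $T_u(q)-q$ vanishes at $0$ and $1$ and equals $\Phi(u)-1/2$ at $1/2$. The second part follows from concavity of $\Phi$ on $[0,\infty)$. For (4), Markov's inequality gives $\mathbb P(|Z|\le\sqrt{2d})\ge1/2$, and isoperimetry applies.

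### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Write $f_{ens}=\int_0^1\mathbf 1\{f_{ens}>t\}\,dt$. Applying Theorem 1 to each level set gives $\underline g_r(x)\le g_{ens}(x')\le\overline g_r(x)$.

Any prescribed law of $V$ can be generated from two independent uniform variables. Use the first to generate $w\cdot V$ through its quantile function, and the second to generate $V$ conditionally on $w\cdot V$. Substitute $\Phi((z-x)_1/\sigma)$ and $\Phi((z-x)_2/\sigma)$ for these variables. This defines candidates with the prescribed law.

Up to null sets, each level set of their weighted average has the form $\{z_1>c\}$ with $c\in[-\infty,\infty]$. Hence the two bounds are attained at $x-re_1$ and $x+re_1$. ∎

*Proof of Proposition 1.* Assume the bound is positive, and use the nearest-neighbor classifier. It is correct within distance less than $s/2$ of each data point $(x,y)$. By (4), $g_y(x)\ge\Phi(s/(2\sigma)-\sqrt{2d})$. Every other coordinate is at most $1-g_y(x)$, which proves the claim. ∎

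### A.2 Proof of Theorem 2

Let $S=\{(x_i,y_i)\}_{i=1}^n$. Put $\kappa=s^2/(4\sigma R)$, fix $\rho=r/\sigma\in[0,\kappa)$, and set
$$\xi=\kappa-\rho,\qquad t=\frac{\log(3n)}\xi+\frac R{2\sigma}.$$
We use the classical representation of the nearest-neighbor rule by affine functions. Define
$$h_i(z)=\Phi\left(\frac{\langle x_i,z\rangle-|x_i|^2/2-t\sigma R}{\sigma\sqrt{R^2-|x_i|^2}}\right).$$
When $|x_i|=R$, this means the indicator that the numerator is positive. Adding Gaussian variances gives
$$P_\sigma h_i(x)=\Phi\left(-u(x)-\frac{|x-x_i|^2}{2\sigma R}\right),\qquad u(x)=t-\frac{|x|^2}{2\sigma R}.\tag{5}$$
Let $H_c=\frac1n\sum_{i:y_i=c}h_i$, and give equal weights to the candidates
$$f_k=\sum_cH_c\,e_c+\Big(1-\sum_cH_c\Big)e_k,\qquad k=1,\dots,M.$$

Fix $(x,y)\in S$. Write $u=u(x)$, $p=P_\sigma H_y(x)$ and $q=\sum_{c\ne y}P_\sigma H_c(x)$. We have $u\xi\ge\log(3n)$, so (2) and (5) give
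$$p\ge\Phi(-u)/n\ge\Phi(-u-\xi),\qquad q\le\Phi(-u-2\kappa).$$
Using (2) again,
$$T_\rho(q)\le\Phi(-u-\kappa-\xi)\le\tfrac13\Phi(-u-\kappa)\le\tfrac13T_{-\rho}(p).$$

Multiply the candidate-wise inequality by $M$. Its left side becomes $(M-1)T_{-\rho}(p)+1-T_\rho(q)$. Its right side is at most $(M-1)T_\rho(q)+1$. The difference is at least $(M-1-M/3)\,T_{-\rho}(p)>0$. ∎

For two equally weighted binary candidates, with $p=g_{-y,y}(x)$ and $q=g_{y,-y}(x)$, the candidate-wise condition reduces to $T_{-\rho}(p)>T_\rho(q)$. For $p,q\in(0,1)$, this reads
$$\Phi^{-1}(p)-\Phi^{-1}(q)>2r/\sigma.\tag{6}$$

### A.3 Proof of Theorem 4

**Upper bound.** Suppose $X_\pm\sim\mu_\pm^{\sigma_1}$ are coupled with $|X_+-X_-|\le\omega$. Put $\sigma_2=\sqrt{\sigma^2-\sigma_1^2}$ and $\rho=\omega/(2\sigma_2)$.

For a Borel set $A$, let $\tilde g=P_{\sigma_2}\mathbf 1_A$ and $g=P_\sigma\mathbf 1_A=P_{\sigma_1}\tilde g$. Theorem 1 gives $\tilde g(X_+)\le T_{2\rho}(\tilde g(X_-))$. Since $T_{-\rho}$ is convex and $T_\rho$ is concave,
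$$\int T_{-\rho}(g)\,d\mu_+\le\mathbb E\,T_{-\rho}(\tilde g(X_+))\le\mathbb E\,T_\rho(\tilde g(X_-))\le\int T_\rho(g)\,d\mu_-.$$
Integrate over the level sets of any $f_{ens}$. For $r=\sigma\rho$, we obtain $\int\underline g_r\,d\mu_+\le\int\overline g_r\,d\mu_-$. By Lemma 1, some point is not certified at radius $r$. Thus $r_{out}\le\sigma\omega/(2\sigma_2)$, and we take the infimum over $\omega$.

**Lower bound.** Let $0<r<W(\sigma)/2$ and $\rho=r/\sigma$. To each $f:\mathbb R^d\to[0,1]$ associate the vector $v_f\in\mathbb R^n$ given by
$$v_f(x)=\begin{cases}T_{-\rho}(P_\sigma f(x))-\frac12,&x\in S_+,\\ \frac12-T_\rho(P_\sigma f(x)),&x\in S_-.\end{cases}$$
An ensemble is certified candidate-wise on $S$ exactly when every coordinate of $\sum_kw_kv_{f_k}$ is positive.

Suppose there is no such convex combination. Separating the convex hull from the open positive orthant gives a probability vector $\pi$ with $\langle\pi,v_f\rangle\le0$ for all $f$. The choices $f\equiv0$ and $f\equiv1$ force $\pi(S_+)=\pi(S_-)$. Write $\pi=(\mu_++\mu_-)/2$.

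Since $2r<W(\sigma)$, Strassen's theorem gives a closed set $A$ with $\mu_+^\sigma(A)>\mu_-^\sigma(A^{2r})$. Take $f=\mathbf 1_{A^r}$. Isoperimetry, applied to $A$ and then to $A^r$, yields
$$T_{-\rho}(P_\sigma f)\ge P_\sigma\mathbf 1_A,\qquad T_\rho(P_\sigma f)\le P_\sigma\mathbf 1_{A^{2r}}.$$
Therefore $2\langle\pi,v_f\rangle\ge\mu_+^\sigma(A)-\mu_-^\sigma(A^{2r})>0$, a contradiction. By Carathéodory's theorem, $n+1$ candidates suffice. ∎

### A.4 Proof of Theorem 3

Set
$$\alpha=\frac\varepsilon{10},\qquad\beta=\frac\alpha{16},\qquad\Lambda=\frac7\alpha,\qquad L=\frac{6(\Lambda+3)}\beta,\qquad\eta=e^{-\beta d/4}.$$
We choose $C$ large in terms of $\varepsilon$. As $d\ge C\log(2R/s)\ge C\log 2$, we may assume that $d$ exceeds any given function of $\varepsilon$, and that
$$d\ge4L^2,\qquad\log(3R/s)\le d,\qquad\eta\le(2R/s)^{-8}.\tag{7}$$

Let $\nu$ be the uniform probability measure on the sphere of radius $R$. For a unit vector $e$ and $t\ge0$, define the cap
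$$Q(e,t)=\{x:|x|=R,\ \langle e,x\rangle\ge R(1-t)\},\qquad m(t)=\nu(Q(e,t)).$$
Put $a_j=(1+\alpha)^js^2/(2R^2)$ for $j=0,1,2$. For $x$ on the sphere, the points of the sphere within distance $s$ of $x$ form the cap $Q_x=Q(x/R,a_0)$.

For $t\le2$, the measure $m(t)$ is proportional to $\int_0^t(v(2-v))^{(d-3)/2}dv$. When $v\le2/3$, replacing $v$ by $(1+\alpha)v$ multiplies $v(2-v)$ by at least $(1+\alpha)(1-\alpha/2)\ge e^{\alpha/4}$. Since $a_1\le2/3$ and $(d-3)/2\ge d/4$,
$$m(a_1)\ge e^{\beta d}m(a_0),\qquad m(a_2)\ge e^{\beta d}m(a_1).\tag{8}$$

We first construct two separated classes that both look uniform on all caps slightly larger than $Q_x$.

**Lemma 2.** *There are finitely supported probability measures $\mu_\pm$ on the sphere, with supports at least $s$ apart, such that*
$$|\mu_\pm(Q(e,t))-m(t)|\le3\eta\,m(t)\qquad\text{for all }e\text{ and all }t\ge a_1.$$

*Proof.* Let $p=m(a_1)\le1/2$. The sphere has an $s$-net of size at most $(3R/s)^d$, so $\log(1/p)\le d^2$. Choose a relative approximation $\mu_+$ of $\nu$ with parameters $\eta,p$, using $n_+=O(d^3/(\eta^2p))$ points. By (8), for large $d$,
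$$n_+m(a_0)=O(d^3\eta^2)\le\eta/4.$$

Let $U$ be the union of the caps $Q_x$ over these points. Fix a cap $Q=Q(e,t)$ with $t\ge a_1$, and put $\psi(x)=\nu(Q\cap Q_x)$. Then $0\le\psi\le m(a_0)$, and Fubini's theorem gives $\int\psi\,d\nu=m(a_0)\nu(Q)$.

The continuous function $\psi$ is nondecreasing in $\langle e,x\rangle$. Indeed, if $\langle e,x\rangle\ge\langle e,x'\rangle$, the reflection exchanging $x$ and $x'$ maps $Q\cap(Q_{x'}\setminus Q_x)$ into $Q\cap(Q_x\setminus Q_{x'})$. Thus its nonempty superlevel sets are caps. Every cap $Q'$ satisfies $\mu_+(Q')\le2(\nu(Q')+p)$. Integrating over the levels of $\psi$,
$$\nu(Q\cap U)\le n_+\int\psi\,d\mu_+\le2n_+m(a_0)(\nu(Q)+p)\le\eta\,\nu(Q).$$

This includes the case where $Q$ is the whole sphere. Hence the measure $\nu'$ obtained by conditioning $\nu$ on the complement of $U$ satisfies $|\nu'(Q)-\nu(Q)|\le2\eta\nu(Q)$. Take $\mu_-$ to be an empirical measure of $\nu'$, supported outside $U$, that is within $\eta p$ of $\nu'$ on every cap. Such a measure exists by relative approximation with a smaller error parameter. ∎

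Let $S_\pm$ be the supports of $\mu_\pm$. Next we compare the transforms $G_\mu(v)=\int e^{\langle v,x\rangle}d\mu(x)$. Put $\ell=Ra_1$ and $v_0=\beta dR/s^2$.

**Lemma 3.** *For all $v$, we have $G_{\mu_\pm}(v)\le2e^{\ell|v|}G_{\mu_\mp}(v)$. For $|v|\le v_0$, we have $|G_{\mu_\pm}(v)/G_\nu(v)-1|\le5\eta$.*

*Proof.* The case $v=0$ is trivial. Otherwise write $v=|v|e$ and $\lambda=R|v|$. Every probability measure $\mu$ on the sphere satisfies
$$e^{-\lambda}G_\mu(v)=\int_0^\infty\lambda e^{-\lambda t}\mu(Q(e,t))\,dt.$$
Lemma 2 gives $\mu_\pm(Q(e,t))\le\mu_\pm(Q(e,t+a_1))\le2\mu_\mp(Q(e,t+a_1))$. Shifting the variable proves the first claim.

For $t<a_1$, all three measures of $Q(e,t)$ lie in $[0,2m(a_1)]$. Splitting the integral at $a_1$ therefore gives
$$e^{-\lambda}|G_{\mu_\pm}(v)-G_\nu(v)|\le3\eta\,e^{-\lambda}G_\nu(v)+2m(a_1).$$
If $|v|\le v_0$, then $\lambda a_2\le3\beta d/4$. By (8), $e^{-\lambda}G_\nu(v)\ge e^{-\lambda a_2}m(a_2)\ge m(a_1)/\eta$. This proves the second claim. ∎

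**Lemma 4.** *At noise level $\sigma_1=Ls/\sqrt d$,*
$$W_\infty(\mu_+^{\sigma_1},\mu_-^{\sigma_1})\le\omega:=(1+\alpha)\ell,\qquad \mathrm{TV}(\mu_+^{\sigma_1},\mu_-^{\sigma_1})\le11\eta.$$

*Proof.* Rescale so that $\sigma_1=1$, and write $\tilde\mu$ for $\mu^{\sigma_1}$. Then $s=\sqrt d/L\ge2$. Put $B=R+\sqrt{2d}$, so that $B\le3LR$. Our choices give
$$v_0=\beta L^2R\ge2(\Lambda+3)B,\qquad s/R\le\omega\le R,\qquad\ell B\ge s^2/2\ge2.\tag{9}$$

For $\mu$ on the sphere, the density of $\tilde\mu$ with respect to the standard Gaussian is $e^{-R^2/2}G_\mu(z)$. Splitting at $|z|=2B$ and using Lemma 3 and (4), we bound the total variation distance by $10\eta+\Phi(-B)\le11\eta$.

For the transport bound, fix a closed set $A$ and let $g=P_1\mathbf 1_A$. By isoperimetry and Strassen's theorem, it suffices to show that
$$\int g\,d\mu_+\le\int T_\omega(g)\,d\mu_-.\tag{10}$$
This is trivial if $g\equiv0$ or $g\equiv1$. Otherwise write $g(0)=\Phi(-t)$. By Theorem 1, $\Phi(-t-R)\le g\le\Phi(-t+R)$ on the sphere. Put $z_0=|t|+3B$. For all $x,x'$ on the sphere, (4) and (2) give
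$$\mathbb P(|x+Z|>z_0)\le\Phi(-|t|-2B)\le e^{-d}\Phi(-|t|-R)\le\eta\min\{g(x'),1-g(x')\}.\tag{11}$$

**(i) Suppose $|t|\ge\Lambda B$.** By (9),
$$\omega(|t|-R-\omega)\ge\ell|t|+7\ell B-2.2\,\ell B\ge\ell z_0+\log3.\tag{12}$$
The first part of Lemma 3, together with (11), gives
$$\tilde\mu_+(A)\le3e^{\ell z_0}\tilde\mu_-(A),\qquad\tilde\mu_-(A^c)\le3e^{\ell z_0}\tilde\mu_+(A^c),\tag{13}$$
where $A^c$ is the complement of $A$.

If $t>0$, then (2) and (12) give $T_\omega(g)\ge e^{\omega(t-R-\omega)}g\ge3e^{\ell z_0}g$ on the sphere. The first inequality in (13) now proves (10).

If $t<0$, they give
$$1-T_\omega(g)=T_{-\omega}(1-g)\le e^{-\omega(|t|-R)}(1-g)\le\frac{1-g}{3e^{\ell z_0}}.$$
The second inequality in (13) proves (10).

**(ii) Suppose $|t|<\Lambda B$.** Now $2z_0\le v_0$. Let $b=\tilde\nu(A)=\int g\,d\nu$. Apply the second part of Lemma 3 and (11) to both $A$ and $A^c$. This yields $|\tilde\mu_\pm(A)-b|\le6\eta\min\{b,1-b\}$, and hence
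$$\int g\,d\mu_+-\int g\,d\mu_-\le24\eta\,b(1-b).\tag{14}$$

We show that applying $T_\omega$ gains at least this much. For an independent copy $Z'$ of $Z$,
$$J_\mu:=\int g(1-g)\,d\mu=\mathbb E\big[\mathbf 1_A(Z)\mathbf 1_{A^c}(Z')\,e^{-R^2}G_\mu(Z+Z')\big].$$
By (11), restricting to $|Z|,|Z'|\le z_0$ retains at least a fraction $(1-\eta)^2$ of $J_\nu$. On this event the second part of Lemma 3 applies to $Z+Z'$. Therefore
$$J_{\mu_-}\ge(1-5\eta)(1-\eta)^2J_\nu\ge J_\nu/2.$$

For a unit vector $e$, we have $\partial_eg(x)=\operatorname{Cov}(\mathbf 1_A(x+Z),\langle e,Z\rangle)$. Thus $|\nabla g|^2\le g(1-g)$. The Poincaré inequality on the sphere, $\operatorname{Var}_\nu g\le\frac{R^2}{d-1}\int|\nabla g|^2d\nu$, gives
$$b(1-b)=J_\nu+\operatorname{Var}_\nu g\le\Big(1+\frac{R^2}{d-1}\Big)J_\nu\le2(R/s)^2J_\nu,$$
where we used $s^2=d/L^2\le d-1$. Combining these bounds with (3) and (9),
$$\int\big(T_\omega(g)-g\big)\,d\mu_-\ge\frac s{2R}J_{\mu_-}\ge\frac18(s/R)^3\,b(1-b).$$
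By (7), this is at least the right side of (14). Thus (10) holds in all cases. ∎

*Proof of Theorem 3.* Take $C\ge L/\sqrt\alpha$. If $\sigma\ge Cs/\sqrt d$, then $\sigma_1^2/\sigma^2\le\alpha$. Theorem 4 and Lemma 4 give
$$r_{out}(S,\sigma)\le\frac{(1+\alpha)^2}{\sqrt{1-\alpha}}\cdot\frac{s^2}{4R}\le(1+\varepsilon)\frac{s^2}{4R}.$$
Further smoothing cannot increase total variation. Hence (1), (3) and Lemma 4 give $r_1\le22\eta\sigma$, which is at most $\sigma e^{-d/C}$ for large $C$. ∎

### A.5 Proof of Theorem 5

Rescale so that $\sigma=1$. Let $\mu_\pm$ be uniform on the two classes, and put $Y_i=e^{RZ_i-R^2/2}$. The $Y_i$ are independent with mean one, and $P_1f(Re_i)=\mathbb E[f(Z)Y_i]$.

**Lemma 5.** *Let $\zeta=\exp\big(R^2/2-\log^2n/(32R^2)\big)$. For all sufficiently large $n$, every function $g=P_1\mathbf 1_A$ satisfies*
$$\int T_{-r}(g)\,d\mu_+-\int T_r(g)\,d\mu_-\le\zeta.$$

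*Proof.* Complementing $A$ and exchanging the classes leaves the expression unchanged. We may therefore assume $g_0:=g(0)\le1/2$. Put $j=\log n/(2R^2)$, which is at least $2$ for large $n$.

If $g_0\le n^{-j/8}$, then Cauchy–Schwarz gives $g(Re_i)\le\sqrt{g_0}\,e^{R^2/2}\le\zeta$, and the claim follows.

Suppose $g_0>n^{-j/8}$. Symmetrization and the Khintchine and Minkowski inequalities give
$$\Big\|\frac1n\sum_{i=1}^nY_i-1\Big\|_{L^j}\le2\sqrt{j/n}\,\|Y_1\|_{L^j}\le2\sqrt j\,n^{-1/4},$$
because $\|Y_1\|_{L^j}=e^{(j-1)R^2/2}\le n^{1/4}$. The same bound holds for the other class. By Hölder's inequality,
$$\Big|\int g\,d\mu_\pm-g_0\Big|\le2\sqrt j\,n^{-1/4}g_0^{1-1/j}\le2\sqrt j\,n^{-1/8}g_0.$$
At the data points, $1-g\ge\Phi(-R)$. Thus (3) gives $T_r(g)\ge(1+c)g$ there, with $c=c(R,r)>0$. Since $T_{-r}(g)\le g$ and $\sqrt j\,n^{-1/8}\to0$, the expression in the lemma is negative for large $n$, uniformly in $A$. ∎

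**Lower bound on $N(n)$.** Fix any ensemble. Integrating Lemma 5 over the level sets of $f_{ens}$ gives
$$\int\underline g_r\,d\mu_+-\int\overline g_r\,d\mu_-\le\zeta.$$
So either some $x\in S_+$ has $\underline g_r(x)\le1/2+\zeta$, or some $x\in S_-$ has $\overline g_r(x)\ge1/2-\zeta$. By symmetry, consider the first case.

Change the output law at $x$ by replacing $V$ with the zero vector with probability $2\zeta$. This multiplies each $\mathbb P(w\cdot V>t)$ by $1-2\zeta$. As $T_{-r}$ is convex and vanishes at zero, the new law has
$$\underline g_r(x)\le(1-2\zeta)(1/2+\zeta)<1/2.$$
By Lemma 1, this law belongs to an ensemble that errs within distance $r$ of $x$. A sound certifier accepts that ensemble with probability at most $1/3$. The two laws of the $N$ observations differ by at most $2\zeta N$ in total variation. Accepting the original ensemble with probability $2/3$ therefore requires $N\ge1/(6\zeta)$.

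**Upper bound on $N(n)$.** Use the ensemble of Section A.2 for the radius $r'=(r+R/2)/2$. By symmetry, its two scores $p_0,q_0$ in (6) are the same at all data points. By (5), $p_0\le1/2$ and $q_0=\frac12\Phi(-u-R)$ with $u=O(\log n)$. Hence $q_0\ge\exp(-O(\log^2n))$.

Put $p_1=T_{r-r'}(p_0)$ and $q_1=T_{r'-r}(q_0)$. By (6), any two equally weighted candidates with $p\ge p_1$ and $q\le q_1$ are certified at radius $r$. Since $q_0\le p_1\le1/2$, inequality (3) shows that both $p_0-p_1$ and $q_1-q_0$ are $\Omega(q_0)$.

Let the certifier accept exactly when there are two equally weighted candidates and their empirical scores satisfy
$$\hat p\ge(p_0+p_1)/2,\qquad\hat q\le(q_0+q_1)/2.$$
By Hoeffding's inequality, $N=O(q_0^{-2})=\exp(O(\log^2n))$ samples make this certifier sound. They also make it accept our ensemble at each data point with probability at least $2/3$.

**Pooled accuracy.** The variables $Y_i-1$ are orthogonal, with second moment $e^{R^2}-1$. For any ensemble, Bessel's inequality gives
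$$\sum_{i=1}^{2n}\big(g_{ens}(Re_i)-g_{ens}(0)\big)^2\le e^{R^2}-1.$$
If $g_{ens}(0)\ge1/2$, each point of $S_-$ with a pooled certificate at radius $r$ contributes at least $(\Phi(r)-1/2)^2$ to this sum. Thus only $O(1)$ points of $S_-$ are certified. If $g_{ens}(0)<1/2$, the same holds for $S_+$. In either case the certified accuracy is at most $1/2+O(1/n)$. ∎
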